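# Approximate bit allocation in near-linear time under two-sided constraints on cumulated rates for nonconvex, finite-state video coding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study minimum-distortion coding of $N$ video units when the cumulated rate must lie, after every unit, in a prescribed interval of width at most $W$. The Lagrange-multiplier solution of Lin and Chen is optimal for independent units with convex distortion-rate relations and a common rate granularity. We drop these three hypotheses and allow arbitrary nonnegative integer rates and distortions, given on a trellis with $K$ states. The problem is then NP-hard, but either the distortion or the constraints can still be kept exact. For a feasible instance, our first algorithm returns an allocation whose distortion is at most the optimum and which violates no bound by more than $\gamma W$. Our second algorithm applies when stuffing bits are allowed. It meets every bound exactly and has at most $1+\varepsilon$ times the optimal distortion. Both are deterministic. For fixed $K$, $\gamma$ and $\varepsilon$ they take time linear in the trellis size up to logarithmic factors, whereas rounded trellis search takes time quadratic in $N$.

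Keywords: bit allocation, buffer control, dependent coding, Lagrange multipliers, approximation algorithms

## 1 INTRODUCTION

A video encoder that feeds a channel through a finite buffer must keep its cumulated output between two bounds after every video unit. Within these bounds it seeks the least total distortion. Shoham and Gersho [1] gave a Lagrange-multiplier method for a single bound on the total rate. Lin and Chen [2] treated bounds on all partial sums by locating the "docker points" at which the multiplier changes. Their solution is optimal if the units are coded independently, the D-R (distortion-rate) relations are convex, and the selectable rates are uniformly spaced with one granularity. Under the same hypotheses, Vidal, Gribel and Jaillet [3] need $O(N\log N\log R)$ time for $N$ units and total rate $R$. Outside these hypotheses, [2] gives no guarantee. Lagrangian methods for dependent coding [4,5] are likewise confined to a convex hull.

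Trellis search over buffer levels [6] is exact without convexity, but its time is proportional to the buffer size $W$. Rounding makes it polynomial in two ways. Rounding the rates, as in [7], preserves the optimal distortion and violates the bounds by $\gamma W$. Rounding the distortions, as in [8,9], preserves the bounds when stuffing is allowed and loses a factor $1+\varepsilon$. In both cases the errors of the $N$ units add up. The search therefore keeps on the order of $N/\gamma$ or $N/\varepsilon$ entries per unit, and its time is quadratic in $N$. The schemes of [10] for multiperiod knapsack are also at least quadratic in the number of periods. Restricted shortest paths can now be approximated in near-linear time [11], but that problem constrains only totals over the whole path.

In this paper we obtain both guarantees without the quadratic term. Let the D-R data form a trellis with at most $K$ states per time, $M$ branches, integer rates, and integer distortions at most $D$. Let $\tilde O$ hide powers of $\log M$ and $\log(1/\varepsilon)$. For feasible instances we prove the following.

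- Distortion **at most the optimum**, with every bound met to within $\gamma W$, is achievable in $\tilde O(M+N(K/\gamma)^5\log(2DW))$ operations (Theorem 4.1).
- If stuffing is allowed, distortion at most $1+\varepsilon$ times the optimum, with every bound met **exactly**, is achievable in $\tilde O(M+NK^4/\varepsilon^3)$ operations (Theorem 4.2).

We know of no published algorithm that achieves either guarantee for general two-sided bounds in subquadratic time, even for $K=1$.

Several ideas are borrowed. The first algorithm extends to costs a device from subset-sum approximation, where a sum is bracketed by two retained sums whose gap does not accumulate [12,13]. It also uses the simplest case of the Shapley–Folkman argument [14]. The second algorithm rounds costs on a binary tree, as knapsack algorithms do [15]. It uses the three-parameter path profiles of electric-vehicle routing [16], and the observation of Baum et al. [17] that boundary contacts limit the breakpoints of their lower envelope. The main new steps are Lemma 3.2, its implicit evaluation by Lagrange multipliers, and Lemma 3.5.

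Sec. 2 states the problem. Sec. 3 proves properties of partial solutions over blocks of units. Sec. 4 turns them into algorithms and explains why some relaxation is necessary. Sec. 5 concludes.

## 2 PROBLEM FORMULATION

At each time $t=0,\dots,N$ the encoder is in one of at most $K$ *states*. There is a single state $o$ at time 0. Unit $t$ is coded by choosing a *branch* from a state at time $t-1$ to a state at time $t$. A branch has an integer rate $\rho\ge0$ and an integer distortion in $[0,D]$, where $D\ge1$. Parallel branches are allowed, and there are $M\ge N$ branches in all. A *path* is a sequence of consecutive branches.

Independent coding is the case $K=1$. For dependence with finite memory, the state records the earlier choices that affect the next unit.

The *level* $x_t$ is the number of bits produced up to time $t$. We require

$$L_t\le x_t\le U_t,\qquad t=0,\dots,N, \tag{1}$$

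where $L_t\le U_t$ are integers and $L_0=U_0=0$. Let $W$ be a positive integer with $W\ge U_t-L_t$ for all $t$. On a constant-rate channel, $W$ can be taken as the buffer size.

Let $\rho_t$ be the rate of the branch chosen for unit $t$.

- *Without stuffing*, $x_t=x_{t-1}+\rho_t$. The least total distortion subject to (1) is denoted OPT. For $K=1$ this is the discrete problem of [2].
- *With stuffing*, filler bits may be added, so that $x_t\ge x_{t-1}+\rho_t$. The least total distortion subject to (1) is denoted $\mathrm{OPT}_s$.

We count comparisons and arithmetic operations, including integer division. The accuracy parameters satisfy $0<\gamma,\varepsilon\le1$, and without loss of generality their reciprocals are integers.

We may assume $N=2^H$ with $H\ge1$, by appending units of zero rate and distortion and repeating the last bounds. A *block of height* $h$ is a time interval $[a,b]\subseteq[0,N]$ with $b-a=2^h$ and $a$ a multiple of $2^h$. If $h\ge1$, the two halves of a block $B$ are denoted $B'$ and $B''$.

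## 3 PROPERTIES OF SOLUTIONS OVER A BLOCK

### 3.1 Lagrangian solutions within narrow rate bands

Here there is no stuffing. The *point* of a path is the pair $(g,d)$ of its total rate and total distortion. For a finite set $X$ of points, let $\operatorname{vert}X$ be the set of vertices of its lower convex hull. Let $\operatorname{opt}_\lambda X$ be the point of $X$ minimizing $d+\lambda g$, with ties going to the smaller $g$. This point is a vertex, and its rate is nonincreasing in $\lambda$. For nonempty sets, with $X+Y$ the set of pairwise sums,

$$\operatorname{opt}_\lambda(X+Y)=\operatorname{opt}_\lambda X+\operatorname{opt}_\lambda Y,\qquad \operatorname{opt}_\lambda(X\cup Y)=\operatorname{opt}_\lambda\{\operatorname{opt}_\lambda X,\operatorname{opt}_\lambda Y\}. \tag{2}$$

Say that $X$ *covers* a point $z$ if some convex combination of points of $X$ has the rate of $z$ and no larger distortion. Covering is transitive. A point covered by $X$ is covered by two, possibly equal, points of $\operatorname{vert}X$.

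A single convex hull loses too much when the D-R data are not convex. We instead take hulls separately in narrow rate bands, and we do so in every block. Put

$$r=4H+1,\qquad G=(H+1)(r+1)/\gamma,\qquad \eta=W/G.$$

Let $I_t$ be the set of integers from $\lfloor L_t/\eta\rfloor$ to $\lfloor U_t/\eta\rfloor$. A *cell* of the block $B=[a,b]$ is a tuple $(u,w,i,j)$ in which $u$ and $w$ are states at times $a$ and $b$, $i\in I_a$, and $j$ is an integer such that $i+j$ is within $r$ of some element of $I_b$. It represents paths from $u$ to $w$ that start near level $i\eta$ and have rate in $[j\eta,(j+1)\eta)$. Each block has $O(K^2G^2)$ cells.

For each cell we define a set of points $S_B(u,w,i,j)$. At height 0, it consists of the points of the branches from $u$ to $w$ with rate in $[j\eta,(j+1)\eta)$. At greater heights, first let

$$T_B(u,w,i,k)=\bigcup\big(S_{B'}(u,v,i,j')+S_{B''}(v,w,i'',j'')\big), \tag{3}$$

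where the union is over all pairs of cells with $j'+j''=k$ and $|i+j'-i''|\le r$. The rates in this set lie in $[k\eta,(k+2)\eta)$. Then let

$$S_B(u,w,i,j)=\{(g,d)\in \operatorname{vert}T_B(u,w,i,j-1)\cup\operatorname{vert}T_B(u,w,i,j):\ j\eta\le g<(j+1)\eta\}. \tag{4}$$

The set (3) is empty unless $i+k$ is within $2r$ of $I_b$. Hence each block has $O(K^2G^2)$ nonempty sets $T_B$.

To *unwind* a point is to write it as a sum according to (3), and to continue in both halves down to branches.

LEMMA 3.1. **(The Bounded-Drift Property)** *Let $B$ have height $h$. Take any path obtained by unwinding a point of $S_B(u,w,i,j)$, and start it at level $i\eta$. At the times in $B$, it violates no bound in (1) by more than $(h+1)(r+1)\eta$.*

Proof. For $h=0$, the initial level lies in $(L_a-\eta,U_a]$. The final level lies in $[(i+j)\eta,(i+j+1)\eta)$, which is within $(r+1)\eta$ of $[L_b,U_b]$ by the definition of a cell.

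For $h\ge1$, the first half of the path ends at a level in $[(i+j')\eta,(i+j'+1)\eta)$. This differs from $i''\eta$ by at most $(r+1)\eta$. The levels in the second half are therefore shifted by at most $(r+1)\eta$ from those to which the induction hypothesis applies. □

The next lemma shows that the pruning in (4) loses no distortion. Its essential feature is that the gap between the two covering points grows by a constant at each height, instead of doubling.

LEMMA 3.2. **(The Two-Point Cover Property)** *Let a path with states $v_t$ and levels $x_t$ satisfy (1) without stuffing, and put $i_t=\lfloor x_t/\eta\rfloor$. For a block $B=[a,b]$ of height $h$, let $z_B$ be the point of the part of the path in $B$. Then $z_B$ is covered by two points of $\bigcup_jS_B(v_a,v_b,i_a,j)$ whose rates differ by at most $4h\eta$.*

Proof. We have $i_t\in I_t$, and $z_B$ has rate $x_b-x_a$. Since $x_a-\eta<i_a\eta\le x_a$,

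$$|g-(x_b-x_a)|\le4H\eta\quad\Longrightarrow\quad |i_a+\lfloor g/\eta\rfloor-i_b|\le r. \tag{5}$$

If two points cover $z_B$, their rates bracket $x_b-x_a$. So (5) applies to both whenever their rates differ by at most $4H\eta$.

For $h=0$, take both points equal to $z_B$. The required cell exists by (5).

For $h\ge1$, let $P_0,P_1$ cover $z_{B'}$ and $Q_0,Q_1$ cover $z_{B''}$ as in the induction hypothesis. Consider the points

$$(1-\alpha)P_0+\alpha P_1+(1-\beta)Q_0+\beta Q_1,\qquad(\alpha,\beta)\in[0,1]^2,$$

and minimize distortion among those that have the rate of $z_B$. The minimum is at most the distortion of $z_B$. This is a linear program on a square with one equation, so it has an optimal solution on the boundary of the square. Hence $z_B$ is covered by two sums $Z,Z'$ of the form $P_e+Q_f$ that share a summand. Their rates differ by at most $4(h-1)\eta$.

By (5) applied to $B'$, the cells of the summands satisfy the condition in (3). Thus $Z$ belongs to some set $T_B(v_a,v_b,i_a,k)$. It is covered by two vertices of that set, whose rates are within $2\eta$ of its own. The same holds for $Z'$.

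So $z_B$ is covered by at most four such vertices, whose rates span at most $4(h-1)\eta+4\eta=4h\eta$. Two of them suffice to cover $z_B$. For each of these two, with rate $g$, the tuple $(v_a,v_b,i_a,\lfloor g/\eta\rfloor)$ is a cell by (5), and the vertex belongs to its set by (4). □

The obvious bound on the sizes of the sets is multiplied at every height, so we will not list them. Two stored points for each set $T_B$ are enough to optimize over them.

For a nonempty $T=T_B(u,w,i,k)$, divide $\operatorname{vert}T$ into the part $V^-$ with rates below $(k+1)\eta$ and the remaining part $V^+$. The *cut point* of $V^-$ is its point of largest rate. The cut point of $V^+$ is its point of smallest rate.

LEMMA 3.3. **(The Clamping Property)** *Let $V$ be $V^-$ or $V^+$. If $V$ is nonempty, then $\operatorname{opt}_\lambda V$ equals $\operatorname{opt}_\lambda T$ when the latter lies in $V$, and equals the cut point of $V$ otherwise. Moreover, $O(\log(NDW))$ evaluations of $\operatorname{opt}_\lambda T$ suffice to decide whether $V$ is empty and, if not, to find its cut point and a multiplier at which that point is $\operatorname{opt}_\lambda T$.*

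Proof. List the vertices by increasing rate. The value $d+\lambda g$ strictly decreases up to $\operatorname{opt}_\lambda T$ and does not decrease afterwards. This proves the first claim.

The slopes of the hull edges are fractions with absolute value at most $ND$ and denominator less than $2\eta\le W$. Two distinct slopes thus differ by more than $W^{-2}$. Consequently every vertex equals $\operatorname{opt}_\lambda T$ for some multiple $\lambda$ of $W^{-2}$ with $|\lambda|\le ND+1$. The rate of $\operatorname{opt}_\lambda T$ is monotone in $\lambda$, so binary search over these multiples proves the second claim. □

### 3.2 Solutions that touch a rate boundary

Now stuffing is allowed and no violation is tolerated. A *position* is a triple (time, state, level). A *route* from $(a,u,x)$ to $(b,w,y)$, where $a\le b$, is a path from $u$ to $w$ together with levels $x_a,\dots,x_b$ that satisfy (1) and

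$$x_a\ge x,\qquad x_t\ge x_{t-1}+\rho_t\quad(a<t\le b),\qquad x_b\le y.$$

Its *cost* is its distortion. A route remains valid when $x$ is lowered or $y$ is raised. A route to a position and a route from that position can be concatenated, using the level of the second route at the common time.

A *contact* is a position $(t,v,L_t)$ or $(t,v,U_t)$. Contacts play the part of the docker points of [2]. A block of $\ell$ units has at most $2K(\ell+1)$ contacts.

A *plan* $X$ for a block $[a,b]$ and end states $u,w$ consists of numbers $p\le q$, a number $g$, and an integer *cost* $\kappa$, with the following properties.

- **(P1)** For every $s\in[p,q]$ there is a route of cost at most $\kappa$ from $(a,u,s)$ to $(b,w,s+g)$.
- **(P2)** For each endpoint $s\in\{p,q\}$, the plan records a contact $z$ in the block and integers $\kappa',\kappa''\ge0$ with $\kappa'+\kappa''\le\kappa$. There is a route of cost at most $\kappa'$ from $(a,u,s)$ to $z$, called the *head*. There is a route of cost at most $\kappa''$ from $z$ to $(b,w,s+g)$, called the *tail*.

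We call $q$ the *reach* of the plan and $p+g$ its *floor*. Its *profile* is the nondecreasing function

$$\varphi_X(s)=\max(s,p)+g\quad(s\le q),\qquad\varphi_X(s)=\infty\quad(s>q).$$

Whenever $\varphi_X(s)$ is finite, (P1) gives a route of cost at most $\kappa$ from level $s$ to level $\varphi_X(s)$.

A single branch of unit $t$, with rate $\rho$, yields a plan as follows. Put $q=\min(U_{t-1},U_t-\rho)$ and $p_0=\max(L_{t-1},L_t-\rho)$.

- If $q<L_{t-1}$, no route uses the branch.
- If $p_0\le q$, take $p=p_0$ and $g=\rho$. At each endpoint $s$, one of the levels $s$ and $s+\rho$ is on its boundary, which gives (P2).
- If $L_{t-1}\le q<p_0$, then $q=U_{t-1}$ and $p_0+\rho=L_t$. Take $p=q$ and floor $L_t$. The route with levels $U_{t-1},L_t$ gives (P1) and (P2).

In the last two cases, the cost is the distortion of the branch. The profile is $\max(s,p_0)+\rho$ for $s\le q$, which is the lowest level attainable through the branch.

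LEMMA 3.4. **(The Composition Property)** *Let $X$ and $Y$ be plans for the two halves of a block, with the same middle state. Unless $\varphi_Y\circ\varphi_X$ is identically infinite, it is the profile of a plan of cost $\kappa_X+\kappa_Y$, computable in constant time.*

Proof. The composition is finite somewhere exactly when $p_X+g_X\le q_Y$. Assume this.

If $q_X+g_X\ge p_Y$, take

$$p=\max(p_X,p_Y-g_X),\qquad q=\min(q_X,q_Y-g_X),\qquad g=g_X+g_Y.$$

Then $p\le q$, and concatenation gives (P1). For each new endpoint $s$, either $s$ is an endpoint of $X$ or $s+g_X$ is an endpoint of $Y$. In the first case, keep the contact of $X$ and extend its tail by a (P1) route of $Y$. In the second, keep the contact of $Y$ and precede its head by a (P1) route of $X$.

If $q_X+g_X<p_Y$, take $p=q=q_X$ and floor $p_Y+g_Y$. Keep the contact of $X$ at $q_X$, and extend its tail by the route of $Y$ for $p_Y$.

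In both cases, substitution shows that the profile is $\varphi_Y\circ\varphi_X$. □

Composition multiplies the number of plans. We cannot reduce that number by rounding levels, since (1) must hold exactly. However, two routes through the same contact can exchange heads or tails with no error in level.

LEMMA 3.5. **(The Endpoint-Sharing Property)** *Consider $n$ plans of cost at most $C$, for the same end states and the same block of $\ell$ units. Let $m$ be a positive integer. In $O(n\log 2n)$ time, each plan can be replaced by a plan with a pointwise no larger profile and cost at most $(1+1/m)C$, so that at most $2mK(\ell+1)$ distinct reaches and $2mK(\ell+1)$ distinct floors occur.*

Proof. Let $e=\lfloor C/m\rfloor$. Assign an integer $y\in[0,C]$ to the class $\lfloor y/(e+1)\rfloor$. There are at most $m$ classes, and two members of a class differ by at most $e$.

Group the plans by the contact and the class of $\kappa'$ recorded at their endpoint $q$. For a plan $X$, let $X^+$ be a plan of largest reach $q^+$ in its group. Separately, group the plans by the contact and the class of $\kappa''$ recorded at their endpoint $p$. Let $X^-$ be a plan of least floor $f^-$ in this second group of $X$. Both $X^+$ and $X^-$ are taken from the original family.

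Replace the numbers $(p,q,g,\kappa)$ of $X$ by $(f^--g,\ q^+,\ g,\ \kappa+e)$. The interval $[p,q]$ only grows, so the profile does not increase. It remains to supply routes on the two added ranges.

For $s\in[q,q^+]$, follow the head of $X^+$ at its upper endpoint, and then the tail of $X$ at its upper endpoint. They meet at the same contact. The result is a route from level $q^+\ge s$ to level $q+g\le s+g$, of cost at most $\kappa+e$.

For $s\in[f^--g,p]$, follow the head of $X$ at its lower endpoint, and then the tail of $X^-$ at its lower endpoint. This is a route from level $p\ge s$ to level $f^-\le s+g$, again of cost at most $\kappa+e$.

These two routes prove (P1), and they also provide (P2) at the new endpoints. Each group supplies a single reach or a single floor, and the groups are found by sorting. □

A *table* for a function $F$ consists of numbers $-\infty=s_0<s_1<\dots<s_k$ and plans $X_1,\dots,X_k$ such that $F=\varphi_{X_i}$ on $(s_{i-1},s_i]$ and $F=\infty$ beyond $s_k$. Its *length* is $k$. The empty table represents $F\equiv\infty$.

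LEMMA 3.6. **(The Short-Table Property)** *Suppose $n$ plans have $n_q$ distinct reaches and $n_f$ distinct floors. The pointwise minimum $F$ of their profiles has a table of length at most $n_q+n_f$, made of these plans and computable in $O(n\log2n)$ time.*

Proof. We sweep a reach $\alpha$ and a floor $\beta$ upward from their least values. Let $\beta^+$ be the floor after $\beta$, or $\infty$ if there is none. A plan is *active* if its reach is at least $\alpha$ and its floor is at most $\beta$. Start with $s=-\infty$, and repeat the following until the reaches are exhausted.

1. If some plan is active, let $X$ be one with least $g$, and put $s'=\min(\alpha,\beta^+-g_X)$. If $s'>s$, output the interval $(s,s']$ with plan $X$, and set $s=s'$.
2. If $X$ exists and $\alpha+g_X<\beta^+$, advance $\alpha$. Otherwise advance $\beta$.

We maintain two invariants, both true initially: every reach below $\alpha$ is at most $s$, and $F\ge\beta$ to the right of $s$.

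By the first invariant, a plan whose profile is finite at some $\sigma>s$ is either active or has floor at least $\beta^+$. Together with the second invariant this gives

$$F(\sigma)\ge\min\{\beta^+,\max(\sigma+g_X,\beta)\}\qquad(\sigma>s), \tag{6}$$

where the right side is read as $\beta^+$ if no plan is active. On an output interval, $\varphi_X(\sigma)\le\max(\sigma+g_X,\beta)\le\beta^+$. Hence $F=\varphi_X$ there.

When $\alpha$ advances, $s\ge s'=\alpha$, so the first invariant persists. When $\beta$ advances, either no plan is active or $s\ge\beta^+-g_X$. In both cases (6) preserves the second invariant.

Once $\beta$ is the last floor, a plan of reach $\alpha$ is active, so $\alpha$ advances. There are thus at most $n_q+n_f$ rounds, and the final $s$ is the largest reach. Sorting, and a heap that each plan enters and leaves at most once, give the time bound. □

## 4 NEAR-LINEAR BIT ALLOCATION ALGORITHMS

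### 4.1 The banded Lagrangian algorithm

A *pass* over a block with multiplier $\lambda$ computes $\operatorname{opt}_\lambda$ of all the sets $S$ and $T$ in its sub-blocks, from the bottom up, and notes which sets are empty.

- At height 0 it uses binary search on a stored hull.
- For a set $T$ it uses (2) and (3), and records the winning pair of cells.
- By (4), a set $S$ is the union of one part $V^+$ and one part $V^-$. The pass handles these by Lemma 3.3, using stored cut points.

A pass over $B$ can evaluate the sets $T_B$ before the cut points of $B$ itself are known.

ALGORITHM 1. **(The Banded Lagrangian Algorithm)**

**S0** (Initialization) *For each unit, pair of states and rate band, build the lower hull of the points of the branches.*

**S1** (Cut points) *For $h=1,\dots,H$, each block $B$ of height $h$, and each nonempty set $T_B(u,w,i,k)$, find the cut points by Lemma 3.3. Use one pass over $B$ for each evaluation. Store each cut point with its multiplier.*

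**S2** (Selection) *Make a pass over $[0,N]$ with $\lambda=0$. Select a point of least distortion among the sets $S_{[0,N]}(o,w,0,j)$. If all are empty, report infeasibility.*

**S3** (Unwinding) *In a block of positive height, the current point is either $\operatorname{opt}_\lambda T$ for the current multiplier or a stored cut point. In the second case, make a new pass over that block with the stored multiplier. Split the point into the two recorded summands, and continue in both halves down to branches.*

### 4.2 Guarantee and complexity of the banded Lagrangian algorithm

THEOREM 4.1. **(Optimal Distortion within a Rate Tolerance)** *Suppose the problem of Sec. 2 is feasible without stuffing. Then Algorithm 1 returns a path of distortion at most* OPT *whose levels, without stuffing, satisfy*

$$L_t-\gamma W\le x_t\le U_t+\gamma W,\qquad t=0,\dots,N.$$

*It uses $O\big(M\log M+N(K/\gamma)^5\log^{12}M\,\log(NDW)\big)$ operations.*

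Proof. Apply Lemma 3.2 to an optimal path and the block $[0,N]$. Some convex combination of two points considered in S2 has distortion at most OPT. One of the two points therefore has distortion at most OPT, and so does the selected point. By Lemma 3.1 with $i=0$, the unwound path violates no bound by more than $(H+1)(r+1)\eta=\gamma W$.

Step S0 takes $O(M\log M)$ operations. In one block, the unions (3) involve at most $K^3$ triples of states, $O(G^3)$ choices of $(i,j',j'')$, and $O(H)$ choices of $i''$ for each. Since $H=O(\log M)$, a pass over a block of $\ell$ units takes $O(\ell K^3G^3\log M)$ operations. This includes the searches at height 0.

Step S1 makes $O(K^2G^2\log(NDW))$ passes over each block. Steps S2 and S3 add at most two more. The block lengths at each height sum to $N$, so the total is

$$O\big(NH\,K^5G^5\log M\,\log(NDW)\big).$$

Substituting $G=O(H^2/\gamma)$ completes the proof. □

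### 4.3 The contact-splicing algorithm

For the problem with stuffing, put $m=4(3H+1)/\varepsilon$ and $\delta=1/m$. Define *budgets* by $c_0=0$ and $c_{k+1}=\lfloor(1+\delta)(c_k+1)\rfloor$, stopping at the first that is at least $2N^2/\varepsilon$. Since $c_1\ge1$ and $c_{k+1}\ge(1+\delta)c_k$, there are $O(m\log(N/\varepsilon))$ budgets.

For $x$ between 0 and the largest budget, let $\langle x\rangle$ be the least budget that is at least $\lfloor x\rfloor$. Then $\langle x\rangle\le(1+\delta)x$. The *splits* of a budget $c$ are the pairs

$$(c',c'')=\big(\langle ic/m\rangle,\ \langle(m+1-i)c/m\rangle\big),\qquad i=1,\dots,m.$$

Every split satisfies $c'+c''\le(1+\delta)^2c$. Moreover, if two nonnegative integers satisfy $\kappa_1+\kappa_2\le c$, then some split has $\kappa_1\le c'$ and $\kappa_2\le c''$. To see this, take the least $i\ge1$ with $\kappa_1\le ic/m$.

Two tables, for functions $F'$ and $F''$ on the halves of a block, are *merged* as follows. On its $i$th interval, the nondecreasing function $F'$ takes values between $F'(s_{i-1})$ and $F'(s_i)$, where we read $F'(s_0)$ as $-\infty$. Compose the plan of that interval, by Lemma 3.4, with every plan of the second table whose interval meets this range. Discard compositions that are identically infinite. The minimum of the resulting profiles is $F''\circ F'$. Consecutive ranges overlap only at an endpoint, so the number of compositions and the time are linear in the sum of the two lengths.

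ALGORITHM 2. **(The Contact-Splicing Algorithm)**

**S0** (Scaling) *Find the least $\tau$ such that (1) can be met using only branches of distortion at most $\tau$. If there is none, report infeasibility. If $\tau=0$, return such a route. Otherwise put $\mu=\varepsilon\tau/(2N)$ and replace every distortion $d$ by $\lfloor d/\mu\rfloor$.*

**S1** (Single units) *For each unit, pair of states and budget $c$, take a branch of least rate among those of distortion at most $c$. Store its plan as a table of length one. Store the empty table if there is no such branch or no route uses it.*

**S2** (Longer blocks) *For $h=1,\dots,H$, each block of height $h$, each pair of end states and each budget $c$, do the following. For every middle state and every split $(c',c'')$ of $c$, merge the table for $c'$ on the first half with the table for $c''$ on the second. Pool the resulting plans, apply Lemma 3.5, and store the table given by Lemma 3.6.*

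**S3** (Selection) *Find the least budget for which some table of $[0,N]$ is finite at level 0. Recover the branches of the corresponding route, and set $x_t=\max(L_t,x_{t-1}+\rho_t)$.*

THEOREM 4.2. **(Exact Constraints with Near-Optimal Distortion)** *Suppose the problem of Sec. 2 is feasible with stuffing. Then Algorithm 2 returns an allocation with stuffing that satisfies (1) and has distortion at most $(1+\varepsilon)\mathrm{OPT}_s$. It uses $O\big(M\log M+NK^4\varepsilon^{-3}\log^6(NK/\varepsilon)\big)$ operations.*

Proof. The case $\tau=0$ is immediate, so assume $\tau>0$ and measure costs in scaled distortions. Consider the table stored for a block $[a,b]$ of height $h$, states $u,w$ and budget $c$, and let $F$ be its function. We claim:

(i) every plan in the table has cost at most $(1+\delta)^{3h}c$;

(ii) if there is a route of cost at most $c$ from $(a,u,s)$ to $(b,w,y)$, then $F(s)\le y$.

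Both claims hold at height 0, because lowering the rate of a branch does not increase its profile. For (i) at greater heights, a split contributes a factor $(1+\delta)^2$, and Lemma 3.5 contributes a factor $1+\delta$. For (ii), cut the route at the midpoint, where its level is $x$, and choose a split that bounds the costs of the two parts. By induction, $F'(s)\le x$ and $F''(x)\le y$. Since $F''$ is nondecreasing, $F''(F'(s))\le y$. Lemmas 3.5 and 3.6 do not increase the minimum of the profiles, so $F(s)\le y$.

The definition of $\tau$ gives $\tau\le\mathrm{OPT}_s\le N\tau$. The scaled optimum $\kappa^*$ thus satisfies $\kappa^*\le\mathrm{OPT}_s/\mu\le2N^2/\varepsilon$. By (ii), step S3 selects a budget at most $\langle\kappa^*\rangle\le(1+\delta)\kappa^*$. By (i), the route has scaled cost at most

$$(1+\delta)^{3H+1}\kappa^*\le\exp(\varepsilon/4)\,\kappa^*\le(1+\varepsilon/2)\kappa^*.$$

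Its true distortion is therefore at most $(1+\varepsilon/2)\mathrm{OPT}_s+N\mu\le(1+\varepsilon)\mathrm{OPT}_s$. The levels set in S3 are at least $L_t$. By induction on $t$ they are at most the levels of the route, so they satisfy (1).

We turn to the operation count. A value of $\tau$ is tested in $O(M)$ operations by propagating the lowest attainable level of each state. Binary search over the sorted distortions therefore carries out S0 in $O(M\log M)$ operations. After sorting, S1 takes constant time per branch and per table.

By Lemmas 3.5 and 3.6, a table for $\ell$ units has length $O(mK\ell)$. Each table in S2 comes from at most $Km$ merges, hence from $O(m^2K^2\ell)$ plans. Each block has $O(K^2m\log(N/\varepsilon))$ tables. Summing over all blocks gives $O\big(NHK^4m^3\log^2(NK/\varepsilon)\big)$ operations, which is within the stated bound because $m=O(H/\varepsilon)$.

For the recovery in S3, let each plan point to the at most three plans from which it was made. A *request* asks a plan for a (P1) route, a head or a tail. The proofs of Lemmas 3.4 and 3.5 answer a request by concatenating the answers to at most two requests to those plans. The recursion has depth $O(H)$, and requests at the same depth concern disjoint sets of units. Dropping requests that concern no unit, recovery takes $O(NH)$ operations. □

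### 4.4 Considerations on the two relaxations

Unless P = NP, no polynomial algorithm achieves $\gamma=0$ or $\varepsilon=0$. This holds already for $K=1$ and two branches per unit, by two standard reductions [18].

- Give unit $t$ the rates 0 and $a_t$, set $L_N=U_N$ to a target, and make the other bounds slack. Meeting (1) without stuffing is then the subset-sum problem. This also shows that stuffing cannot be omitted from Theorem 4.2.
- Give unit $t$ the points $(0,d_t)$ and $(a_t,0)$, and let only $U_N$ be restrictive. Finding $\mathrm{OPT}_s$ is then the knapsack problem.

A two-point D-R relation is convex and uniformly spaced. These instances therefore lack only the common granularity assumed in [2].

If neither stuffing nor a violation is acceptable, Algorithm 1 can be run with the bounds for $t\ge1$ tightened by $\lceil\gamma W\rceil$. Provided the tightened instance is feasible, the output satisfies the original bounds exactly. Its distortion is no larger than that of any allocation that keeps this margin.

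## 5 CONCLUSION

We considered bit allocation under two-sided bounds on cumulated rates without assuming convexity, common granularity or independence. For a fixed number of coding states and fixed accuracy, near-linear time suffices for either of two guarantees. One is optimal distortion with a small rate tolerance. The other, which needs stuffing, is exact feasibility with distortion within $1+\varepsilon$ of the optimum.

The results assume that the D-R data are given and that the dependence has finite memory. The gain over rounded trellis search is asymptotic in $N$. The powers of $K$, $1/\gamma$, $1/\varepsilon$ and the logarithms are large, and we claim no speedup for short coding windows. Reducing these powers remains open. Under the hypotheses of [2], the exact algorithms of [2,3] remain preferable.
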